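# Splitting the double-slicing space: sufficient dimension reduction for high-dimensional data under dependent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dimension reduction for censored data usually assumes that the survival time $T$ and the censoring time $C$ are independent given the covariates. This paper replaces independence by an unknown copula that does not vary with the covariates, and leaves both conditional distributions nonparametric. Under smoothness and an integrability condition at the time origin, we prove that the censored data determine the central subspaces of $T$ and $C$, of any dimensions, once their intersection is given. If the intersection is trivial, the data also determine the covariate effects on the quantiles of $T$, and the local dependence between $T$ and $C$ wherever the covariates act. No instrument or known excluded covariate is needed. Among models with prescribed dimensions, trivial intersection is the only nondegenerate case in which the central subspace of $T$ is identified. In this case we construct an estimator that converges at the rate $\sqrt{q\log p/n}$ when $q$ of the $p$ covariates are active, outside an explicit exceptional family. This rate is optimal even for uncensored data. For an unknown Archimedean copula, we also obtain a uniformly consistent Kaplan–Meier-type estimator.

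*Key words and phrases.* Central subspace, competing risks, copula, dependent censoring, identifiability, ultrahigh dimension.

## 1. Introduction

Patients often leave a study for reasons related to their prognosis, and even thousands of recorded covariates need not capture those reasons. Let $T>0$ be a survival time, $C>0$ a censoring time and $X\in\mathbb R^p$ a covariate vector. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)$ and $\delta=I(T\le C)$, and $p$ may far exceed $n$. Suppose that

$$T\perp\!\!\!\perp X\mid \Gamma_T^\top X,\qquad C\perp\!\!\!\perp X\mid \Gamma_C^\top X. \tag{1.1}$$

The smallest column spaces for which (1.1) holds are the central subspaces $\mathcal S_{T|X}$ and $\mathcal S_{C|X}$. Our target is $\mathcal S_{T|X}$.

We do not assume $T\perp\!\!\!\perp C\mid X$. With $u(t,x)=\Pr(T\le t\mid X=x)$ and $v(t,x)=\Pr(C\le t\mid X=x)$, we assume instead that

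$$\Pr(T>s,\ C>t\mid X=x)=K\{u(s,x),v(t,x)\}, \tag{1.2}$$

where $K$ is the joint survival function of two uniform variables. The functions $K$, $u$ and $v$ are all unknown. Model (1.2) includes the following cases.

- *Conditionally independent censoring:* $K(u,v)=(1-u)(1-v)$.
- *Frailty models:* given $X$ and an unobserved pair $(\Xi_1,\Xi_0)$ independent of $X$, the times are independent with hazards $\Xi_1\lambda_1(t,\Gamma_T^\top X)$ and $\Xi_0\lambda_0(t,\Gamma_C^\top X)$.
- *Regressions with dependent errors:* $T=m_1(\Gamma_T^\top X,\varepsilon_1)$ and $C=m_0(\Gamma_C^\top X,\varepsilon_0)$, where $m_1,m_0$ increase strictly in the errors and $(\varepsilon_1,\varepsilon_0)$ is continuous and independent of $X$. A special case, covering Cox, proportional odds and accelerated failure time margins, is the pair of linear transformation models

$$H_1(T)=\beta^\top X+\varepsilon_1,\qquad H_0(C)=\gamma^\top X+\varepsilon_0. \tag{1.3}$$

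Ignoring the dependence gives the wrong subspace. Suppose that $\Xi$ is standard exponential and independent of $X$, and that given $(X,\Xi)$,

$$T\text{ and }C\text{ are independent exponentials with rates }\Xi e^{\beta^\top X}\text{ and }\Xi e^{\gamma^\top X}. \tag{1.4}$$

The observed failure hazard is $e^{\beta^\top x}/\{1+t(e^{\beta^\top x}+e^{\gamma^\top x})\}$. A method that is consistent under conditional independence therefore returns $\mathrm{Span}(\beta,\gamma)$, and reports the predictors of dropout as predictors of survival.

We ask when $\mathcal S_{T|X}$ can be recovered under (1.2), how accurately this can be done in high dimension, and whether the survival function $Q(t\mid x)=1-u(t,x)$ can then be estimated.

## 2. Related work and contribution

Li, Wang and Chen (1999) proposed slicing on both $Y$ and $\delta$ to estimate the joint central subspace of $(T,C)$. Ding, Qian and Wang (2020), whose paper is our starting point, carried this to ultrahigh dimension. They extract $\mathcal S_{T|X}$ from the joint space by inverse probability weighting. With bounded sparsity their rate is $\{\log(p\vee n)/n\}^{1/(2+m)}$, where $m$ is the dimension of the joint space. Their second step requires conditional independence, as do the methods of Xia, Zhang and Xu (2010), Zhao, Ma and Lu (2017) and Sun et al. (2019).

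Without independence, the law of $T$ is in general not identified (Tsiatis (1975)). Existing remedies restrict the copula, the margins or the roles of particular covariates. Zheng and Klein (1995) and Rivest and Wells (2001) take the copula to be known. Czado and Van Keilegom (2023) and Deresa and Van Keilegom (2024) combine a parametric copula with models for the margins. Heckman and Honoré (1989), Abbring and van den Berg (2003), Lee (2006) and Lee and Lewbel (2013) allow unknown dependence, with margins of proportional hazards, transformation or accelerated failure time form.

For nonparametric margins, recent point identification results use covariates known in advance to be excluded from one margin. Hiabu, Lo and Wilke (2025) identify a copula parameter in this way, Shih, Lo and Wilke (2026) identify ratios of covariate effects, and Tedesco (2026) identifies a nonparametric Archimedean copula and both margins. Without exclusions, Lo and Wilke (2017) identify signs of effects in certain cases, and Willems, Beyhum and Van Keilegom (2025) obtain bounds.

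Our first contribution is an identification theorem with an unknown copula, unknown links, any number of indices and no known exclusion (Theorem 4.1). Its main case is $\mathcal S_{T|X}\cap\mathcal S_{C|X}=\{0\}$. This is the general position of two low-dimensional subspaces of $\mathbb R^p$, and it allows every active covariate to affect both times. Theorem 4.2 lists exactly the dimension patterns for which $\mathcal S_{T|X}$ is identified.

The use of the time origin goes back to Elbers and Ridder (1982) and Heckman and Honoré (1989), who read the regression functions from the hazards at $t=0$. That is not possible here, because a covariate may begin to act at any time. We use the origin only as an initial condition, and prove uniqueness for a differential equation that involves two unknown projections.

Our second contribution is an estimator that attains the minimax rate $\sqrt{q\log p/n}$ and selects the dimension and the variables consistently (Theorems 4.4 and 4.5). It replaces inverse weighting by an oblique projection of the double-slicing space. Our assumptions and those of Ding, Qian and Wang (2020) are not nested: they allow the subspaces to overlap and need less smoothness, while we allow dependence. Our third contribution is an estimator of $Q$ under an unknown Archimedean copula (Theorem 4.6).

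Section 3 develops the method and Section 4 states the results. Section 5 discusses computation and Section 6 concludes. The proofs are in the Appendix.

## 3. Methodology

### 3.1. The splitting identity

Let $X$ have a positive density on an open convex set $\mathcal X$, and let $(0,\tau)$ be a finite follow-up period. A dot denotes $\partial/\partial t$, $\nabla$ is the covariate gradient, and $\partial_a=a^\top\nabla$. The partial derivatives $K_1,K_2,K_{12}$ are evaluated at $(u(t,x),v(t,x))$. The calculations in this subsection are valid under Condition (A1) of Section 4.

The data determine the subdensity $f_\ell(t\mid x)$ of $Y$ on $\{\delta=\ell\}$, for $\ell=0,1$. They therefore determine $f=f_0+f_1$, $\pi=f_1/f$, $F_1=\int_0^tf_1$ and $F=\int_0^tf$. By (1.2),

$$F=1-K(u,v),\qquad f_1=-K_1\dot u,\qquad f_0=-K_2\dot v.$$

Define

$$\theta=\frac{KK_{12}}{K_1K_2},\qquad \mu=\frac{\theta f}{1-F}\ge0.$$

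Here $\theta$ is the cross-ratio of Oakes (1989), which equals one under independence.

The observable gradient $g=\nabla F$ is the sum of two unobservable parts, $g_T=-K_1\nabla u$ and $g_C=-K_2\nabla v$. The vector $-g_T/f_1=-\nabla u/\dot u$ is the gradient of the conditional quantile of $T$ that passes through $(t,x)$. We call it the *quantile effect*. Direct differentiation gives

$$\nabla f_1-\dot g_T=K_{12}(\dot v\,\nabla u-\dot u\,\nabla v)=\frac{K_{12}}{K_1K_2}(f_0g_T-f_1g_C).$$

Since $f_0g_T-f_1g_C=f(g_T-\pi g)$, we obtain

$$\nabla f_1=\dot g_T+\mu(g_T-\pi g). \tag{3.1}$$

For $\mathcal U\subseteq\mathcal X$, let $\mathcal A(\mathcal U)$ and $\mathcal B(\mathcal U)$ be the spans of $\nabla u$ and of $\nabla v$ over $(0,\tau)\times\mathcal U$. Central subspaces always refer to the follow-up period, so $\mathcal S_{T|X}=\mathcal A(\mathcal X)$ and $\mathcal S_{C|X}=\mathcal B(\mathcal X)$. Proposition A.1 shows that

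$$\mathcal S_{(Y,\delta)|X}=\mathcal S_{T|X}+\mathcal S_{C|X}. \tag{3.2}$$

Thus double slicing targets the right joint space even under dependence. What remains is to split this space into its two summands.

Assume $\mathrm EX=0$ and write $\Sigma=\mathrm{cov}(X)$. Let $\Gamma\in\mathbb R^{p\times m}$ be a basis of (3.2) with $\Gamma^\top\Sigma\Gamma=I_m$, and let $Z=\Gamma^\top X$. For estimation we regard all the functions above as functions of $(t,z)$. Then $\mathcal S_{T|X}=\Gamma\mathcal A$ and $\mathcal S_{C|X}=\Gamma\mathcal B$ for subspaces $\mathcal A,\mathcal B$ of $\mathbb R^m$.

Suppose that $\mathcal A\cap\mathcal B=\{0\}$, and let $P$ be the projection onto $\mathcal A$ along $\mathcal B$. Then $g_T=Pg$, and (3.1) becomes

$$\nabla f_1=P\nabla f+\mu(P-\pi I)\nabla F. \tag{3.3}$$

The only unknowns in (3.3) are the constant matrix $P$ and the scalar function $\mu$.

A second pair of equations does not involve $\mu$. Let $J_\ell$ be the Jacobian in $z$ of $\nabla F/f_\ell$. The field $Pg/f_1=\nabla u/\dot u$ is constant along $\mathcal A^\perp$, which is the range of $(I-P)^\top$. The same reasoning applies to $C$, so

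$$PJ_1(I-P)^\top=0,\qquad (I-P)J_0P^\top=0. \tag{3.4}$$

We use (3.3) to locate $P$ and (3.4) to obtain the optimal rate.

### 3.2. The splitting estimator

Let $\hat\Gamma$ be the preliminary estimator of Section 3.4, and put $\hat Z_i=\hat\Gamma^\top X_i$. Take smooth, compactly supported kernels of order $\nu$: a kernel $\kappa$ on $\mathbb R$ and a radial kernel $W$ on $\mathbb R^m$. Let $\kappa_h$ and $W_h$ be their rescalings to bandwidth $h$, and define

$$\hat\rho_j(t,z)=n^{-1}\sum_{i=1}^n a_{ij}(t)\,W_h(z-\hat Z_i),\qquad j=0,1,2,3,$$

where $a_{ij}(t)=I(\delta_i=j)\kappa_h(t-Y_i)$ for $j=0,1$, $a_{i2}(t)=\int_{-\infty}^{t-Y_i}\kappa_h$ and $a_{i3}=1$. If $Z$ has density $\rho$, these estimate $(\rho_0,\rho_1,\rho_2,\rho_3)=(f_0\rho,f_1\rho,F\rho,\rho)$. Set $\hat f_\ell=\hat\rho_\ell/\hat\rho_3$ and $\hat F=\hat\rho_2/\hat\rho_3$, and obtain $\hat f$, $\hat\pi$ and $\hat J_\ell$ by substitution. Undefined expressions are set to zero.

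Fix an open ball $\mathcal U\subset\mathbb R^m$ centered at zero, a continuous integrable function $\bar\mu\ge0$ on $(0,\tau)$, and the compact set $\mathcal P=\{R:R^2=R,\ \|R\|_F\le c_0\}$. The pilot estimator $P^\circ$ minimizes over $\mathcal P$ the criterion

$$\hat L_1(R)=\int_0^\tau\!\!\int_{\mathcal U}\ 1\wedge\min_{0\le s\le\bar\mu(t)}\big\|\nabla\hat f_1-R\nabla\hat f-s(R-\hat\pi I)\nabla\hat F\big\|\,dz\,dt. \tag{3.5}$$

Next take a smooth weight $\omega(t,z)\ge0$, radial in $z$, with compact support in $(0,\tau)\times\mathcal U$. Define

$$\hat\Psi_\ell(\eta)=\int e^{\mathrm i\eta^\top(t,z)}\,\omega\,\hat J_\ell\,dt\,dz,\qquad \|\Psi\|_*^2=\int_{\|\eta\|\le1}\|\Psi(\eta)\|_F^2\,d\eta,$$

$$\hat L_2(R)=\|R\hat\Psi_1(I-R)^\top\|_*+\|(I-R)\hat\Psi_0R^\top\|_*.$$

The final estimator is

$$\hat P\in\arg\min_{R\in\mathcal P}\big\{\hat L_2(R)+h\|R-P^\circ\|_F\big\},\qquad \hat{\mathcal S}_{T|X}=\mathrm{Span}(\hat\Gamma\hat P). \tag{3.6}$$

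The rank of $R$ is not prescribed, so (3.6) also selects the structural dimension. Variables are selected by thresholding the row norms of $\hat\Gamma\hat P$.

### 3.3. Nonparametric estimation of the conditional survival function

Suppose that the copula is Archimedean, as in a shared frailty model:

$$K(u,v)=\varphi^{-1}\{\varphi(1-u)+\varphi(1-v)\}. \tag{3.7}$$

The generator $\varphi$ is unknown. It is continuous on $(0,1]$ and twice continuously differentiable on $(0,1)$, with $\varphi'<0$ and $\varphi(1)=0$.

Fix the covariate value. Differentiating (3.7) gives $\mu=-f\varphi''(1-F)/\varphi'(1-F)=\partial_t\log\{-\varphi'(1-F)\}$. If $\mu$ is integrable near zero, it follows that $-\varphi'(1-F(t))=c\,w(t)$, where $c>0$ and $w(t)=\exp\int_0^t\mu$. Also $\partial_t\varphi(Q)=-\varphi'(1-F)f_1$. Hence $\varphi(Q(t))=c\int_0^tw\,dF_1$ and $\varphi(1-F(s))=c\int_0^sw\,dF$, so that

$$Q(t)=1-F\{s(t)\},\qquad\text{where }\int_0^{s(t)}w\,dF=\int_0^tw\,dF_1. \tag{3.8}$$

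Under independence $w=1/(1-F)$, and (3.8) is the Kaplan–Meier functional. Formula (3.8) combines the cross-ratio formula of Oakes (1989) with the representation of Rivest and Wells (2001). Tedesco (2026) identifies $\varphi$ from a known excluded covariate. Here the required information comes from (3.3).

Given $x_0$, let $\hat\mu(t)$ be the inner minimizer in (3.5) at $R=\hat P$ and $z=\hat\Gamma^\top x_0$, and put $\hat w(t)=\exp\int_0^t\hat\mu$. Let $\check F$ and $\check F_1$ be the Nadaraya–Watson estimators of $F$ and $F_1$ at this $z$, with bandwidth $h$ and a smooth, nonnegative, compactly supported radial kernel. Define

$$\hat Q(t\mid x_0)=1-\check F\{\hat s(t)\},\qquad \hat s(t)=\inf\Big\{s\ge0:\int_0^s\hat w\,d\check F\ge\int_0^t\hat w\,d\check F_1\Big\}. \tag{3.9}$$

**Remark 3.1.** With unbounded covariates, identification of $Q$ does not need (3.7). If $\mathcal X=\mathbb R^p$, the central subspaces intersect trivially and $\inf_xv(t,x)=0$, then

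$$Q(t\mid x)=\sup_{a\perp\mathcal S_{T|X}}\{1-F(t\mid x+a)\}.$$

Indeed $0\le Q-(1-F)\le v$, and these shifts keep $Q$ fixed while reaching every value of $v(t,\cdot)$.

### 3.4. The preliminary double-slicing estimator

Let $D\in\{0,1\}^b$ collect the indicators of a fixed number of slices $\{Y\in\mathcal H,\ \delta=\ell\}$, where the $\mathcal H$ are intervals in $(0,\tau)$. In the spirit of Lin, Zhao and Liu (2019), let the $l$th column of $\hat B$ minimize

$$(2n)^{-1}\sum_i(D_{il}-a^\top X_i)^2+\lambda_n\|a\|_1.$$

Put $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$. Let $\hat\Lambda$ and $\hat V$ contain the $\hat m$ eigenvalues of $\hat B^\top\hat\Sigma\hat B$ that exceed a threshold $\varrho_n$, and their eigenvectors. Set $\hat\Gamma=\hat B\hat V\hat\Lambda^{-1/2}$.

## 4. Theoretical results

### 4.1. Identification

We call a model (1.2) *regular* if it satisfies the following conditions.

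(A1) The functions $u,v$ are twice continuously differentiable on $(0,\tau)\times\mathcal X$, with $\dot u,\dot v>0$. For each $x$, $\nabla u$ and $\nabla v$ tend to zero as $t\downarrow0$. Near each point $(u(t,x),v(t,x))$, the function $K$ is twice continuously differentiable, with $K_1,K_2<0$.

(A2) For each $x$ and each $t<\tau$, $\int_0^t\mu(s,x)\,ds<\infty$.

Condition (A2) restricts the dependence only near time zero. It holds whenever $K_{12}$ is bounded and $K_1,K_2$ stay away from zero as $t\downarrow0$. Under (3.7) it says that $\varphi'(1-)\ne0$. For a shared frailty this is the finite mean condition of Elbers and Ridder (1982).

Two models are *equivalent* if they have the same $f_0$ and $f_1$. Tildes mark the quantities of the second model.

**Theorem 4.1.** *Consider two equivalent regular models and any nonempty set $\mathcal U\subseteq\mathcal X$. Suppose that*

$$\mathcal A(\mathcal U)\cap\mathcal B(\mathcal U)=\tilde{\mathcal A}(\mathcal U)\cap\tilde{\mathcal B}(\mathcal U)=\mathcal D.$$

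*Then the following statements hold.*

*(i) $\mathcal A(\mathcal U)=\tilde{\mathcal A}(\mathcal U)$ and $\mathcal B(\mathcal U)=\tilde{\mathcal B}(\mathcal U)$.*

*(ii) $\theta(t,x)=\tilde\theta(t,x)$ whenever $x\in\mathcal U$ and $\nabla F(t\mid x)\notin\mathcal D$.*

*(iii) Let $x\in\mathcal U$. If $\mathcal D=\{0\}$, or if $\nabla F(t\mid x)\notin\mathcal D$ for almost every $t$, then the quantile effects of the two models agree at $(t,x)$ for every $t$.*

Take $\mathcal U=\mathcal X$. If the true central subspaces intersect trivially, (3.2) and part (i) show that they are the unique pair minimizing $\dim\mathcal S_{T|X}+\dim\mathcal S_{C|X}$ among all regular models that fit the data. By part (ii), conditional independence becomes a refutable hypothesis within this class.

The theorem also applies with $\mathcal U=\{x\}$, so it covers nonlinear reductions. Suppose that $u$ and $v$ depend on $x$ through unknown smooth maps $a(x)\in\mathbb R^d$ and $b(x)\in\mathbb R^{d'}$. Then $\mathcal D=\{0\}$ wherever the Jacobian of $(a,b)$ has rank $d+d'$.

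The next theorem shows that these hypotheses are sharp. Let $\mathcal M(d,d',r)$ be the class of regular models in which $\mathcal S_{T|X}$, $\mathcal S_{C|X}$ and their intersection have dimensions $d$, $d'$ and $r$.

**Theorem 4.2.** *(i) Let $0\le r\le\min(d,d')$ and $d+d'-r\le p$. Then $\mathcal S_{T|X}$ is identified in $\mathcal M(d,d',r)$ if and only if $r=0$ or $r=d'$.*

*(ii) On a disc in $\mathbb R^2$ there are two equivalent models with $(d,d',r)=(1,1,0)$ and different $\mathcal S_{T|X}$, both satisfying (A1) and $\mu=O(1/t)$.*

The case $r=d'$ is degenerate: there $\mathcal S_{T|X}$ is the whole space (3.2), and nothing has to be split.

### 4.2. The preliminary estimator

From now on the model is regular and the law of $(Z,T,C)$ is fixed. The dimension $p$, the law of $X$, the matrix $\Gamma$ and its number $q$ of nonzero rows may vary with $n$. Put $\epsilon_n=\sqrt{q\log p/n}$.

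(B1) The vector $X$ has bounded sub-Gaussian norm, and the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

(B2) $\mathrm E(X\mid Z)=\Sigma\Gamma Z$, and $\mathrm E(ZD^\top)$ has rank $m$.

(B3) $p\to\infty$, $\varrho_n\to0$, $\epsilon_n/\varrho_n\to0$, and $\lambda_n=c_1\sqrt{\log p/n}$ for a large enough constant $c_1$.

Condition (B2) consists of the usual linearity and coverage conditions of sliced inverse regression.

**Proposition 4.3.** *Under (B1)–(B3), $\Pr(\hat m=m)\to1$, and there are random orthogonal matrices $O$ such that*

$$\|\hat\Gamma O-\Gamma\|_F+n^{-1}\sum_i\|(\hat\Gamma O-\Gamma)^\top X_i\|=O_p(\epsilon_n). \tag{4.1}$$

The later proofs use the first stage only through this proposition, so any other estimator with these properties can be substituted.

### 4.3. The splitting estimator

Write $F_a=\partial_aF$, extended linearly to complex vectors $a$. We use the following conditions.

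(C1) $\mathcal A\cap\mathcal B=\{0\}$ and $P\in\mathcal P$. For the ball $\mathcal U$, we have $\mathcal A(\mathcal U)=\mathcal A$ and $\mathcal B(\mathcal U)=\mathcal B$, and $\mu\le\bar\mu$ on $(0,\tau)\times\mathcal U$.

(C2) On $(0,\tau)\times\mathcal U$, $\rho$ is positive and $\rho,F,f_0,f_1$ have $\nu+2$ continuous derivatives, where $\nu\ge2m+8$.

(C3) $h^\nu=O(\epsilon_n)$ and $\epsilon_n=O(h^{2m+8})$.

(C4) Either the model has the form (1.3), or there are no nonzero vectors $\xi$ and $\zeta$, in the complexifications of $\mathcal B^\perp$ and $\mathcal A^\perp$ respectively, such that

$$\partial_\zeta^2(F_\zeta/F_\xi)=0\quad\text{and}\quad\partial_\xi^2(F_\xi/F_\zeta)=0 \tag{4.2}$$

hold on $(0,\tau)\times\mathcal U$, each wherever its denominator is nonzero.

Condition (C3) holds with $h=\epsilon_n^{1/\nu}$. If $\epsilon_n\le n^{-c}$ and $\nu\ge(m+4)/c$, it also holds with $h=n^{-1/(2\nu)}$, which does not involve $q$.

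Condition (C4) excludes a narrow family that is described by the observed law. For two single indices, $\xi$ and $\zeta$ can be taken real. With $L=\log|F_\xi/F_\zeta|$, (4.2) reads $L_{\xi\xi}=-L_\xi^2$ and $L_{\zeta\zeta}=L_\zeta^2$. Computing $L_{\xi\xi\zeta\zeta}$ from each equation gives $L_{\xi\zeta}=0$. In coordinates $(a,b)$ along $(\xi,\zeta)$, the ratio $F_\xi/F_\zeta$ is then locally an affine function of $a$ divided by an affine function of $b$. So (C4) can fail only if the level curves of $F(t\mid\cdot)$ are locally conics or lines, at every time $t$ and wherever $F_\xi F_\zeta\neq0$.

Let $\Pi_{\mathcal S}$ denote the orthogonal projection onto $\mathcal S$.

**Theorem 4.4.** *Assume (B1)–(B3) and (C1)–(C3).*

*(i) $\Pr(\operatorname{rank}\hat P=\dim\mathcal S_{T|X})\to1$ and $\|\Pi_{\hat{\mathcal S}_{T|X}}-\Pi_{\mathcal S_{T|X}}\|_F=o_p(1)$.*

*(ii) Assume also (C4). There is a compact set $\mathcal W\subset(0,\tau)\times\mathcal U$, not depending on $n$, such that whenever $\omega>0$ on $\mathcal W$,*

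$$\|\Pi_{\hat{\mathcal S}_{T|X}}-\Pi_{\mathcal S_{T|X}}\|_F=O_p\big(\sqrt{q\log p/n}\big). \tag{4.3}$$

*(iii) In the setting of (ii), suppose that $\epsilon_n/\lambda_n'\to0$ and that every nonzero row of $\Gamma P$ has norm at least $2\lambda_n'$. With probability tending to one, the rows of $\hat\Gamma\hat P$ with norm above $\lambda_n'$ are exactly the active variables of $\mathcal S_{T|X}$.*

The unknown copula therefore costs nothing in rate, as the following bound confirms.

**Theorem 4.5.** *Consider (1.4) with $X\sim N(0,I_p)$ and orthonormal $\beta,\gamma$ whose joint support has at most $q$ elements. Suppose that $4\le q\le p^{1-c}$ for some $c>0$, $p\to\infty$ and $\epsilon_n\to0$. With suitable tuning, (4.3) holds uniformly over this class. Conversely, there is $c'>0$ such that, for large $n$,*

$$\inf_{\hat{\mathcal S}}\sup_{\beta,\gamma}\Pr\big(\|\Pi_{\hat{\mathcal S}}-\Pi_{\mathcal S_{T|X}}\|_F\ge c'\epsilon_n\big)\ge1/2,$$

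*even if every $T_i$, $C_i$ and $\Xi_i$ is observed.*

### 4.4. The Kaplan–Meier-type estimator

**Theorem 4.6.** *Assume (B1)–(B3), (C1)–(C3) and (3.7). Let $z_0=\Gamma^\top x_0$ be a fixed point of $\mathcal U$ with $\nabla F(t\mid z_0)\ne0$ for almost every $t$. Suppose that $(\hat\Gamma O-\Gamma)^\top x_0=o_p(1)$, as is the case when $\|x_0\|$ is bounded. Then, for every $\tau'<\tau$,*

$$\sup_{0\le t\le\tau'}|\hat Q(t\mid x_0)-Q(t\mid x_0)|=o_p(1).$$

## 5. Computation

**Algorithm 1.**

1. Compute $\hat\Gamma$ from the $b$ lasso regressions of Section 3.4.
2. Form the kernel estimators in the $\hat m$ reduced coordinates.
3. Minimize (3.5) and then (3.6), and report $\hat\Gamma\hat P$.
4. If (3.7) is assumed, compute $\hat Q$ from (3.9).

Only Step 1 involves an optimization in $p$ dimensions. The inner minimum in (3.5) is attained at a scalar least squares coefficient clipped to $[0,\bar\mu(t)]$. The outer problems are nonconvex but have fixed dimension. The set $\mathcal P$ may be replaced by an $n^{-1/2}$-net, which has polynomial size: the proofs then compare the minimizers with the net point nearest to $P$, at an extra cost of $O_p(n^{-1/2})$.

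## 6. Concluding remarks

Low-dimensional structure can take the place of the conditional independence assumption. When the directions that drive failure and those that drive censoring are linearly independent, the censored data separate them, and the separation can be estimated at the rate available for uncensored data.

The results have limits. The copula must not vary with the covariates. We have not optimized the smoothness in (C2), and we prove only consistency for $\hat Q$ and for the family excluded by (C4). The finite-sample behavior of the estimators has not been studied.

## Appendix: Propositions and proofs

We repeatedly use the following elementary fact.

**(Z)** If $y$ is differentiable on $(0,\tau)$, $y(0+)=0$, and $\dot y=-\mu y$ with $\mu\ge0$ at every time at which $y\ne0$, then $y\equiv0$. Indeed, $\|y\|^2$ has a nonpositive derivative everywhere.

Since $|K_1|,|K_2|\le1$, Condition (A1) gives $g_T(0+,x)=g_C(0+,x)=0$.

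### A.1. Identification

**Proposition A.1.** *Under (A1), equality (3.2) holds.*

*Proof.* The left side of (3.2) is the span of all values of $\nabla f_0$ and $\nabla f_1$. If $u$ and $v$ are constant along a direction, then so are $f_0$ and $f_1$.

Conversely, let $a$ be orthogonal to the left side. Then $a^\top\dot g=\partial_af=0$, so $a^\top g=0$. By (3.1), $y=a^\top g_T$ satisfies $\dot y=-\mu y$. Fact (Z) gives $a^\top g_T=0$, and hence also $a^\top g_C=0$. ∎

The next proposition is the central step.

**Proposition A.2.** *Let $g:(0,\tau)\to\mathbb R^p$ be continuously differentiable with $g(0+)=0$, and let $0<\pi(t)<1$. Let $P,\tilde P$ be idempotent matrices. Let $\mu,\tilde\mu\ge0$ be bounded by a function that is integrable on $(0,t)$ for every $t<\tau$. If*

$$P\dot g+\mu(P-\pi I)g=\tilde P\dot g+\tilde\mu(\tilde P-\pi I)g\quad\text{for all }t,$$

*then $Pg\equiv\tilde Pg$ and $(\mu-\tilde\mu)g\equiv0$.*

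*Proof.* Put $N=P-\tilde P$. The hypothesis is equivalent to

$$N\dot g+\tilde\mu Ng=(\tilde\mu-\mu)(P-\pi I)g.$$

Multiplying out gives the familiar relations $NP=(I-\tilde P)N$ and $N(I-\tilde P)=PN$ for a pair of projections. Hence $N^kP=P_kN^k$, where $P_k=P$ for even $k$ and $P_k=I-\tilde P$ for odd $k$. With $g_k=N^kg$, we obtain

$$\dot g_{k+1}+\tilde\mu g_{k+1}=(\tilde\mu-\mu)(P_k-\pi I)g_k,\qquad k\ge0. \tag{A.1}$$

Each $P_k-\pi I$ is invertible, because the eigenvalues of $P_k$ lie in $\{0,1\}$.

We first show that $g_p\equiv0$. The matrix $N$ is injective on the range of $N^p$, and this range contains $\dot g_p$. So (A.1) with $k=p$ gives constants $c,c'$ with

$$\|\dot g_p\|\le c\|N\dot g_p\|\le c'(\mu+\tilde\mu)\|g_p\|.$$

Apply Gronwall's inequality on $[t_0,t]$ and let $t_0\downarrow0$. The integrable bound and $g_p(0+)=0$ give $g_p\equiv0$.

Now suppose that $g_{k+1}\equiv0$ for some $k\ge1$. Then (A.1) gives $(\tilde\mu-\mu)g_k\equiv0$. At any time at which $g_k\ne0$ we thus have $\tilde\mu=\mu$, and (A.1) with index $k-1$ reads $\dot g_k=-\tilde\mu g_k$. By (Z), $g_k\equiv0$.

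Downward induction yields $g_1\equiv0$, which is the first assertion. The second follows from (A.1) with $k=0$. ∎

**Proof of Theorem 4.1.** We omit the argument $\mathcal U$. Let $\Pi$ be the orthogonal projection onto $\mathcal D^\perp$. The spaces $\Pi\mathcal A=\mathcal A\cap\mathcal D^\perp$ and $\Pi\mathcal B=\mathcal B\cap\mathcal D^\perp$ intersect trivially. Choose an idempotent $P$ with range $\Pi\mathcal A$ whose kernel contains $\Pi\mathcal B$, and choose $\tilde P$ in the same way for the second model.

For $x\in\mathcal U$, we have $\Pi g_T=P\Pi g$ and $\Pi\tilde g_T=\tilde P\Pi g$. The functions $\nabla f_1$, $g$ and $\pi$ are common to the two models. Apply $\Pi$ to (3.1) in each model, and use Proposition A.2 for $\Pi g$. This gives

$$\Pi g_T=\Pi\tilde g_T,\qquad \Pi g_C=\Pi\tilde g_C,\qquad(\mu-\tilde\mu)\Pi g=0.$$

The space $\mathcal A$ is the sum of $\mathcal D$ and the span of the values of $\Pi g_T$, and similarly for the other three spaces. This proves (i). The last equality proves (ii).

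If $\mathcal D=\{0\}$, the first equality proves (iii). In the other case of (iii), continuity gives $\mu(\cdot,x)\equiv\tilde\mu(\cdot,x)$. Then $y=g_T-\tilde g_T$ satisfies $\dot y=-\mu y$ by (3.1), and (Z) applies. ∎

**Proof of Theorem 4.2.** (i) Identification follows from Theorem 4.1 if $r=0$, and from (3.2) if $r=d'$. Now let $1\le r<d'$. Put $m=d+d'-r$, and rescale time so that $\tau=4$. Choose:

- sets $I_1,I_0\subseteq\{3,\dots,m\}$ with $|I_1|=d-1$, $|I_0|=d'-2$ and $|I_1\cap I_0|=r-1$;
- nonzero smooth functions $\chi_1,\dots,\chi_m$ with disjoint compact supports, lying in $(1,2)$ for $\chi_1$, in $(2,3)$ for $\chi_2$, and in $(0,1)$ for the others;
- a smooth function $\psi$ with $\psi(s)=s$ on $[0,2]$ and $\psi''>0$ on $(2,\infty)$.

Let $\alpha_k=\varepsilon\tanh x_k$. We define functions $\Lambda_1,\Lambda_0$ of $(t,x)$, with sum $\Lambda$. For $t\le1$, set $\Lambda_\ell=t+\sum_{k\in I_\ell}\alpha_k\chi_k$. For $t>1$, determine them by

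$$\Lambda_1=t+\alpha_2\chi_2,\qquad \psi'(\Lambda)=\frac{\psi'(2t)+\alpha_1\dot\chi_1}{1+\alpha_2\dot\chi_2}.$$

For small $\varepsilon$, both functions are smooth with positive time derivatives. Both equal $t$ outside the supports of the $\chi_k$.

In the first model, $T$ and $C$ are conditionally independent with cumulative hazards $\Lambda_1$ and $\Lambda_0$. In the second model,

$$\Pr(T>s,\ C>t\mid x)=\exp\big[-\psi^{-1}\{\tilde\Lambda_1(s,x)+\tilde\Lambda_0(t,x)\}\big],\qquad\tilde\Lambda_\ell=\int_0^t\psi'(\Lambda)\dot\Lambda_\ell.$$

This is a valid Archimedean model, because $\exp(-\psi^{-1})$ is convex and decreases from one to zero. The two models coincide up to time one, and both are regular. Since $\tilde\Lambda_1+\tilde\Lambda_0=\psi(\Lambda)$, both have $f_\ell=e^{-\Lambda}\dot\Lambda_\ell$. They are therefore equivalent.

For $t>1$ we have $\tilde\Lambda_1=\psi(2t)/2+\alpha_1\chi_1$. At each time at most one coordinate of $x$ acts. Thus $\mathcal S_{T|X}$ is the coordinate subspace indexed by $I_1\cup\{2\}$ in the first model, and by $I_1\cup\{1\}$ in the second.

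It remains to find $\mathcal S_{C|X}$. Where $\dot\chi_1\ne0$, the function $\Lambda_0=\Lambda-t$ depends on $x_1$. Where $\dot\chi_2\neq0$, the function $\tilde\Lambda_0=\psi(\Lambda)-\psi(2t)/2$ depends on $x_2$. At a nonzero extremum of $\chi_1$ or $\chi_2$ we have $\Lambda=2t$. So $\tilde\Lambda_0=\psi(2t)-\tilde\Lambda_1$ also depends on $x_1$, and $\Lambda_0=2t-\Lambda_1$ also depends on $x_2$. Hence $\mathcal S_{C|X}$ is indexed by $I_0\cup\{1,2\}$ in both models, and both belong to $\mathcal M(d,d',r)$.

(ii) For $\varepsilon=\pm1/2$, let $Ax=(x_1+\varepsilon x_2,\ x_2+\varepsilon x_1)^\top$. On $[0,\infty)^2$ define

$$l(y)=\min\{\|A^{-1}y'\|:y'\ge y\text{ coordinatewise}\}.$$

This function is convex, nondecreasing, homogeneous of degree one and positive away from zero. For any such function, $e^{-l}$ is a bivariate survival function with exponential margins (Pickands (1981)). Near the diagonal ray, the gradient of the convex function $\|A^{-1}y\|$ has positive entries, so $l(y)=\|A^{-1}y\|$ there.

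For $x$ in a small disc around $(1,1)$, set

$$\Pr(T>s,\ C>t\mid x)=\exp\big[-l\{s(Ax)_1,\ t(Ax)_2\}\big].$$

Then (A1) holds, and

$$1-F=e^{-t\|x\|},\qquad f_1=\frac{x_1^2-\varepsilon^2x_2^2}{(1-\varepsilon^2)\|x\|}\,e^{-t\|x\|}.$$

These functions do not depend on the sign of $\varepsilon$. However, $\mathcal S_{T|X}=\mathrm{Span}\{(1,\varepsilon)^\top\}$ and $\mathcal S_{C|X}=\mathrm{Span}\{(\varepsilon,1)^\top\}$. Finally, $\theta=1-l_{12}/(l_1l_2)$ evaluated at $tAx$, which is $O(1/t)$ by homogeneity. ∎

### A.2. Estimation

**Proof of Proposition 4.3.** Put $M=\mathrm E(ZD^\top)$ and $B=\Gamma M$. By (B2) and $D\perp\!\!\!\perp X\mid Z$, the residual $e=D-B^\top X$ satisfies $\mathrm E(Xe^\top)=0$. The entries of $Xe^\top$ are uniformly subexponential. By Bernstein's inequality, all entries of $n^{-1}\sum_iX_ie_i^\top$ are at most $\lambda_n/2$ in absolute value, with probability tending to one.

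Under (B1) and $q\log p=o(n)$, the restricted eigenvalue condition of order $q$ holds with a fixed constant, with probability tending to one (Rudelson and Zhou (2013)). On these two events, the Euclidean error and the in-sample root mean square error of the lasso are $O(\sqrt q\lambda_n)$ (Wainwright (2019), Theorems 7.13 and 7.20). Thus

$$\|\hat B-B\|_F+\|\hat\Sigma^{1/2}(\hat B-B)\|_F=O_p(\epsilon_n).$$

Since $\Gamma^\top\hat\Sigma\Gamma=I+O_p(n^{-1/2})$, it follows that $\hat B^\top\hat\Sigma\hat B=M^\top M+O_p(\epsilon_n)$. Hence $\Pr(\hat m=m)\to1$ and $\hat\Lambda^{-1}=O_p(1)$.

The matrix $V=M\hat V\hat\Lambda^{-1/2}$ satisfies $V^\top V=I+O_p(\epsilon_n)$, so it is within $O_p(\epsilon_n)$ of an orthogonal matrix $O^\top$. Now (4.1) follows from $\hat\Gamma=\Gamma V+(\hat B-B)\hat V\hat\Lambda^{-1/2}$. ∎

The kernels, the ball and the weight are rotation invariant. Replacing $\hat\Gamma$ by $\hat\Gamma O$ therefore replaces $P^\circ$ and $\hat P$ by $O^\top P^\circ O$ and $O^\top\hat PO$. This changes neither $\hat{\mathcal S}_{T|X}$, nor the selected variables, nor $\hat Q$. We may thus take $O=I$ below. Let $L_1$, $L_2$ and $\Psi_\ell$ be the population versions of $\hat L_1$, $\hat L_2$ and $\hat\Psi_\ell$.

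**Proposition A.3.** *Assume (C1), (C2) and (C4). There is a compact set $\mathcal W\subset(0,\tau)\times\mathcal U$ with the following property. If $\omega>0$ on $\mathcal W$, then there is $c>0$ such that $L_2(R)\ge c\|R-P\|_F$ for all idempotent $R$ near $P$.*

*Proof.* *Step 1.* We claim that no nonzero $\zeta\in\mathcal A^\perp$ satisfies

$$\partial_\zeta(F_\zeta/f_1)=\partial_\zeta(F_\zeta/f_0)=0\quad\text{on }(0,\tau)\times\mathcal U. \tag{A.2}$$

Where $F_\zeta\ne0$, (A.2) implies $\partial_\zeta\pi=0$, and so $\partial_\zeta f_1=\pi\,\partial_\zeta f=\pi\dot F_\zeta$. On the other hand, (3.1) and $\zeta^\top g_T=0$ give $\partial_\zeta f_1=-\mu\pi F_\zeta$. By (Z), $F_\zeta\equiv0$. Then $\zeta^\top g_C\equiv0$, so $\zeta$ is orthogonal to $\mathcal A+\mathcal B=\mathbb R^m$. This proves the claim. Exchanging $T$ and $C$ shows that no nonzero vector of $\mathcal B^\perp$ satisfies (A.2) either.

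*Step 2.* Write $\bar P=I-P$. We claim that $N=0$ is the only matrix with $PN+NP=N$ that satisfies

$$NJ_1\bar P^\top=PJ_1N^\top,\qquad NJ_0P^\top=\bar PJ_0N^\top \tag{A.3}$$

on $(0,\tau)\times\mathcal U$.

Define a linear map $S$ by $S\xi=N^\top\xi$ for $\xi\in\mathcal B^\perp$ and $S\zeta=-N^\top\zeta$ for $\zeta\in\mathcal A^\perp$. Since $PNP=\bar PN\bar P=0$, the map $S$ sends each of these two complementary spaces into the other. Note that $a^\top J_\ell b=\partial_b(F_a/f_\ell)$. Multiply the first equation of (A.3) by $\xi^\top$ on the left and $\zeta$ on the right, and the second by $\zeta^\top$ and $\xi$. This gives

$$\partial_\zeta\frac{F_{S\xi}}{f_1}+\partial_{S\zeta}\frac{F_\xi}{f_1}=0,\qquad \partial_\xi\frac{F_{S\zeta}}{f_0}+\partial_{S\xi}\frac{F_\zeta}{f_0}=0. \tag{A.4}$$

By bilinearity, (A.4) also holds for complex $\xi$ and $\zeta$. Suppose that $S\ne0$.

Under (1.3), both spaces are then lines, and $F_\xi/f_1=\partial_\xi u/\dot u$ and $F_\zeta/f_0=\partial_\zeta v/\dot v$ depend only on $t$. If $S\xi\ne0$, it is a multiple of $\zeta$, and the first equation of (A.4) yields (A.2). The case $S\zeta\neq0$ is symmetric. Both contradict Step 1.

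Now assume the second alternative in (C4). If $S$ is nilpotent, one of the two spaces contains a vector $a$ with $Sa\ne0$ and $S^2a=0$. By symmetry, suppose that it is $\mathcal B^\perp$. Taking $\xi=a$ and $\zeta=Sa$ in (A.4) gives (A.2), which is again a contradiction.

If $S$ is not nilpotent, it has a complex eigenvalue $\sigma\ne0$. Decomposing an eigenvector gives $\xi,\zeta$ with $S\xi=\sigma\zeta$ and $S\zeta=\sigma\xi$, and both are nonzero. The first equation of (A.4) becomes

$$\partial_\zeta(F_\zeta/f_1)=-\partial_\xi(F_\xi/f_1).$$

The function $F_\xi/f_1=\partial_\xi u/\dot u$ is annihilated by $\partial_\zeta$. Applying $\partial_\zeta$ therefore gives $\partial_\zeta^2(F_\zeta/f_1)=0$, and dividing by $F_\xi/f_1$ gives $\partial_\zeta^2(F_\zeta/F_\xi)=0$ where $F_\xi\ne0$. The second equation of (A.4) gives the other half of (4.2) in the same way. This contradicts (C4), so $N=0$.

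*Step 3.* The matrices $N$ with $PN+NP=N$ that solve (A.3) on a given compact set form a linear space. Along an increasing exhaustion of $(0,\tau)\times\mathcal U$ by compact sets, these spaces decrease, and their intersection is $\{0\}$ by Step 2. As they are finite dimensional, the space is already $\{0\}$ for some compact set $\mathcal W$.

Let $\omega>0$ on $\mathcal W$, and suppose that the conclusion fails. Then there are idempotents $R_k\to P$ with $L_2(R_k)=o(\|R_k-P\|_F)$. Along a subsequence, $(R_k-P)/\|R_k-P\|_F$ converges to some $N\ne0$, and $R_k^2=R_k$ gives $PN+NP=N$. By (3.4), the equations (A.3) hold with $\Psi_\ell(\eta)$ in place of $J_\ell$, for $\|\eta\|\le1$. A compactly supported continuous function whose Fourier transform vanishes on a ball is zero, because the transform is analytic. Thus (A.3) holds wherever $\omega>0$, contrary to the choice of $\mathcal W$. ∎

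The next proposition is a standard linearization of kernel functionals, as in Newey (1994), here with estimated covariates.

**Proposition A.4.** *Assume (4.1), (C2) and (C3). For $|\alpha|\le2$, we have $\partial_z^\alpha(\hat\rho_j-\rho_j)=O_p(\epsilon_n^{1/2})$ uniformly on each compact subset of $(0,\tau)\times\mathcal U$. Moreover, $\|\hat\Psi_\ell-\Psi_\ell\|_*=O_p(\epsilon_n)$.*

*Proof.* Each summand of $\partial_z^\alpha\hat\rho_j$ is $O(h^{-m-3})$, and is Lipschitz in $(t,z,\hat Z_i)$ with constant $O(h^{-m-4})$. By (4.1), replacing $\hat Z_i$ with $Z_i$ costs $O_p(\epsilon_nh^{-m-4})$. After this replacement, Hoeffding's inequality on a grid of polynomial size bounds the uniform stochastic error by $O_p(h^{-m-3}\sqrt{\log n/n})$. The bias is $O(h^\nu)$. All three terms are $O_p(\epsilon_n^{1/2})$, by (C3) and $\epsilon_n\ge n^{-1/2}$.

The entries of $J_\ell$ are rational functions of the $\partial_z^\alpha\rho_j$ with $|\alpha|\le2$. Their denominators are bounded away from zero on the support of $\omega$. On that support, Taylor's formula gives, uniformly,

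$$\hat J_\ell-J_\ell=\sum_{j,\alpha}c_{j\alpha}\,\partial_z^\alpha(\hat\rho_j-\rho_j)+O_p(\epsilon_n),$$

with fixed coefficients $c_{j\alpha}$ of class $C^\nu$. After integration by parts, the linear part of each entry of $\hat\Psi_\ell(\eta)-\Psi_\ell(\eta)$ is a sum of terms $\int\phi_{\eta j}(\hat\rho_j-\rho_j)$. The functions $\phi_{\eta j}$ have a fixed compact support and are bounded in $C^1$, uniformly over $\|\eta\|\le1$.

Now $\int\phi_{\eta j}\hat\rho_j$ is the sample mean of a function of $(Y_i,\delta_i,\hat Z_i)$. This function is bounded and is Lipschitz in $\hat Z_i$, uniformly in $h$ and $\eta$. So replacing $\hat Z_i$ with $Z_i$ costs $O_p(\epsilon_n)$, uniformly in $\eta$. The resulting mean has variance $O(1/n)$ and bias $O(h^\nu)$. Integrating its mean squared error over $\eta$ completes the proof. ∎

**Proof of Theorem 4.4.** By (3.3) and (C1), $L_1(P)=0$. Conversely, let $R\in\mathcal P$ satisfy $L_1(R)=0$. The integrand of $L_1$ is continuous. So at every $(t,z)$, equation (3.3) holds with $R$ in place of $P$ and some $\tilde\mu\in[0,\bar\mu(t)]$ in place of $\mu$. Proposition A.2 gives $Rg=Pg=g_T$. Since $R^2=R$, it follows that $Rg_T=g_T$ and $Rg_C=0$ on $(0,\tau)\times\mathcal U$. By (C1), $R=P$.

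By Proposition A.4, at each $(t,z)$ the integrand of $\hat L_1$ converges in probability to that of $L_1$, uniformly in $R\in\mathcal P$. Both integrands are bounded by one, so $\mathrm E\sup_{\mathcal P}|\hat L_1-L_1|\to0$. The function $L_1$ is continuous on the compact set $\mathcal P$ and has the unique zero $P$. Hence $P^\circ\to P$ in probability.

Proposition A.4 also gives $\sup_{\mathcal P}|\hat L_2-L_2|=O_p(\epsilon_n)$, and $L_2(P)=0$ by (3.4). Comparing the objective in (3.6) at $\hat P$ and at $P$ yields

$$L_2(\hat P)+h\|\hat P-P^\circ\|_F\le O_p(\epsilon_n)+h\|P-P^\circ\|_F. \tag{A.5}$$

As $\epsilon_n/h\to0$, this shows that $\hat P\to P$ in probability. The rank of an idempotent equals its trace, so the ranks of $\hat P$ and $P$ agree with probability tending to one.

Under the assumptions of (ii), Proposition A.3, (A.5) and the triangle inequality give $(c-h)\|\hat P-P\|_F\le O_p(\epsilon_n)$ with probability tending to one. Since $h\to0$, we get $\|\hat P-P\|_F=O_p(\epsilon_n)$.

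Together with (4.1), this shows that $\|\hat\Gamma\hat P-\Gamma P\|_F$ is $o_p(1)$ in case (i) and $O_p(\epsilon_n)$ in case (ii). Statement (iii) follows at once. The nonzero singular values of $\Gamma P$ are bounded below by (B1), and $\hat\Gamma\hat P$ has the same rank with probability tending to one. The distance between the orthogonal projections onto their ranges is then at most a constant times $\|\hat\Gamma\hat P-\Gamma P\|_F$. This proves (i) and (ii). ∎

**Proof of Theorem 4.5.** Here $Z=(\beta^\top X,\gamma^\top X)^\top\sim N(0,I_2)$, so the law of $(Z,T,C)$ is fixed. The model is smooth and has the form (1.3). Its cross-ratio is $\theta=2$, so $\mu$ is bounded when $z$ ranges over a ball.

Take $D_\ell=I(Y\le\tau/2,\ \delta=\ell)$ for $\ell=0,1$. Then

$$\mathrm E(D_1+D_0\mid Z)=F(\tau/2\mid Z),\qquad \mathrm E(D_1-D_0\mid Z)=\tanh\{(Z_1-Z_2)/2\}\,F(\tau/2\mid Z),$$

where $Z_1,Z_2$ now denote the coordinates of $Z$. The function $F(\tau/2\mid z)$ is symmetric and increasing in $z$. Hence $\mathrm E\{Z(D_1\pm D_0)\}$ is a positive multiple of $(1,\pm1)^\top$, and (B2) holds. Theorem 4.4 thus applies along every sequence of parameters with the same tuning, which gives uniformity.

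For the lower bound, the sparse Varshamov–Gilbert lemma (Massart (2007), Lemma 4.10) provides a set of $(q-2)$-sparse unit vectors $\vartheta\in\mathbb R^{p-2}$ with mutual distances at least $1/2$ and log-cardinality at least $c_2q\log p$. Fix $\gamma=(1,0,\dots,0)^\top$, and put $\beta_\vartheta=(0,\sqrt{1-\varepsilon^2},\varepsilon\vartheta^\top)^\top$ with $\varepsilon=c_3\epsilon_n$. For large $n$, the corresponding projections are at least $\varepsilon/2$ apart.

Let $\Delta=(\beta_{\vartheta'}-\beta_\vartheta)^\top X$. The Kullback–Leibler divergence between the two laws of $(X,\Xi,T,C)$ is

$$\mathrm E(e^\Delta-1-\Delta)=e^{\|\beta_{\vartheta'}-\beta_\vartheta\|^2/2}-1\le4\varepsilon^2$$

for large $n$. For $n$ observations it is at most $4c_3^2q\log p$. Fano's inequality gives the claim when $c_3$ is small enough. ∎

**Proof of Theorem 4.6.** For almost every $t$, the vector $(P-\pi I)\nabla F$ is nonzero at $(t,z_0)$. At such $t$, the clipped least squares coefficient that defines $\hat\mu(t)$ is continuous at the population values, where it equals $\mu(t,z_0)$ by (3.3). Proposition A.4 and $\hat P\to P$ therefore give $\hat\mu(t)\to\mu(t,z_0)$ in probability. Since $|\hat\mu-\mu|\le\bar\mu$, dominated convergence gives $\mathrm E\int_0^\tau|\hat\mu-\mu|\to0$. Hence $\sup|\hat w-w|=o_p(1)$.

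The functions $F(t\mid z)$ and $F_1(t\mid z)$ are continuous in $z$. For $F_1$, this follows from the continuity of $f_1$ and the bound $F_1\le F$ near time zero. The first part of the proof of Proposition A.4, with the bias now controlled by continuity, shows that $\check F(t)\to F(t\mid z_0)$ and $\check F_1(t)\to F_1(t\mid z_0)$ in probability for each $t$. The estimators are monotone and the limits are continuous, so the convergence is uniform on $[0,\tau']$.

Let $G(s)=\int_0^sw\,dF$ and $G_1(t)=\int_0^tw\,dF_1$. The function $w$ is bounded and monotone. Integration by parts then shows that the two integrals in (3.9) converge to $G$ and $G_1$ uniformly on $[0,\tau']$, in probability. Let $e_n$ be the larger of the two uniform errors.

We have $\hat s(t)\le t$. The definition of $\hat s$ and the continuity of $G$ give $|G\{\hat s(t)\}-G_1(t)|\le2e_n$. Since $G_1(t)=G\{s(t)\}$ and $w\ge1$, it follows that $|F\{\hat s(t)\}-F\{s(t)\}|\le2e_n$. By (3.8),

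$$\sup_{t\le\tau'}|\hat Q-Q|\le2e_n+\sup_{t\le\tau'}|\check F-F|=o_p(1).\qquad∎$$
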